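# Optimal Rejection of Small Gaussian Disturbances around Open-Loop Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much noise feedback can remove from an open-loop Nash equilibrium (OLNE) before the players start to exploit the feedback. The games have a finite horizon $T$, smooth nonlinear dynamics, polytopic action constraints and additive Gaussian noise of size $\sigma\to0$. Players observe only the states. Around an OLNE that satisfies a growth condition and a rank condition, we find the exact leading term of the least quadratic tracking error over all pure, history-dependent policies that keep the active constraints active and have Nash regret $o(\sigma)$. It is the linear-quadratic regulator (LQR) value plus an explicit price of incentives. An LQR with one extra integrator per player attains it, and is computed in time linear in $T$. At a nondegenerate interior steady state the price is $\kappa\log T+O(1)$. Memory matters: in a two-player fishery with interior efforts and nonzero margins, a memoryless policy with regret $o(\sigma)$ rejects no noise at leading order. For scalar common-property games we also prove a sharp inequality between the inefficiency of an interior steady state and the fluctuations around it.

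## 1 Introduction

This paper studies feedback that holds a noisy dynamic game near a planned equilibrium trajectory. Open-loop Nash equilibria of constrained nonlinear games have fast local solvers [1, 2], while exact feedback equilibria require nested derivatives of high order [3]. It is therefore attractive to compute an OLNE and add a tracking controller. Di and Lamperski [1] propose this design. They aim at regret $O(\epsilon^2)$ for state errors of size $\epsilon$, and show by simulation that their controller steadies the stock in a noisy fishery.

A controller that sees only the state cannot tell a disturbance from a deviation. If one player cuts her catch whenever the stock is low, the other gains by fishing more. We ask how much disturbance rejection remains possible when the players have no such incentive.

Most numerical work compares the two kinds of equilibria. They can differ widely in general-sum games [4] and are closely related in zero-sum games [5]. Varga et al. [6] tune receding-horizon open-loop games to imitate a feedback equilibrium. Noise is also known to remove the informational nonuniqueness of exact linear-quadratic equilibria [7]. We know of no earlier determination of the best tracking performance at a prescribed OLNE.

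The closest ideas come from moral hazard. Likelihood ratios express hidden deviations [8], and a single noisy signal limits the incentives that several players can be given at once [9, 10, 11]. Sugaya and Wolitzky [12] bound incentives in repeated games by monitoring precision and payoff variance, and show that the bound is tight in a limit of patience and poor monitoring. Our lower bounds also combine a likelihood ratio with a second-moment inequality. Here there is a controlled state, and we obtain the exact constant at every horizon together with a controller that attains it. Spreading a penalty over later periods is familiar from repeated moral hazard [13], and the parametrization by past disturbances is standard in control [14]. Theorem 4 is related to the restrictions on stable steady states found for smooth Markov equilibria of scalar differential games [15, 16].

### 1.1 Contribution

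Our results concern the limit $\sigma\to0$ at a fixed horizon. The lower bounds assume no regularity of the policies beyond measurability.

For a regular OLNE (Definition 1), Theorem 2 gives the optimal tracking error among policies that keep the active constraints active and have regret $o(\sigma)$. The optimal policy has regret $O(\sigma^2\rho^2)$, where $\rho\to\infty$ arbitrarily slowly. The price of incentives disappears once a regret much larger than $\sigma$ is allowed.

Theorem 3 solves the same problem for memoryless policies, when no constraint is active and each player can move the whole state. Theorem 4 treats interior steady states of scalar common-property games, whether or not they are OLNEs. At an efficient one, the final stock must have at least the variance of a random walk.

### 1.2 Paper Outline

Section 2 sets up the problem, and Section 3 states the constraint that incentives place on a policy. Sections 4 and 5 treat policies with and without memory. Section 6 concerns steady states. Examples are in Section 7, open questions in Section 8, and the longer proofs in Appendix A.

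## 2 Problem Formulation and Solution Concepts

### 2.1 Noisy Dynamic Game Formulation

**Problem 1 (Constrained dynamic game with small noise).** *Each player $n=1,\dots,N$ minimizes the expectation of*
$$J_n=\sum_{k=0}^Tc_{n,k}(x_k,u_k)+c_{n,T+1}(x_{T+1})$$
*subject to*
$$x_{k+1}=f_k(x_k,u_k)+\sigma w_k,\qquad u_k\in\mathcal U_k=\{u: S_ku+p_k\le0\},\qquad x_0\text{ fixed}.$$

The vector $u_k$ stacks all players' actions, and $E_n$ is the matrix that embeds player $n$'s action into it. The polytopes $\mathcal U_k$ are bounded and may couple the players. The $w_k$ are independent $\mathcal N(0,I)$ vectors. Any positive definite covariance reduces to this case by a change of state coordinates.

We assume that $f_k$ and $c_{n,k}$ are $C^2$ with bounded first and second derivatives. Statements about the full game then also hold for polynomial data. Indeed, under any policy the state stays in a fixed ball unless some $\sigma\|w_k\|>1$. Cutting off the data outside a large ball therefore changes all costs and errors by less than any power of $\sigma$.

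### 2.2 Nominal Trajectories

Fix a feasible noise-free trajectory $(\bar x,\bar u)$. Let $A_k,B_k$ be the Jacobians of $f_k$ along it, and put $B_{n,k}=B_kE_n$. Let $M_k^x$ and $M_k^u$ be the matrices whose $n$th rows are $\partial_xc_{n,k}$ and $\partial_uc_{n,k}$. For matrices with one row per player, a subscript $n$ selects that row. Terms involving an action at time $T+1$ are zero. Define
$$\Omega_{T+1}=M^x_{T+1},\qquad \Omega_k=M_k^x+\Omega_{k+1}A_k,\qquad G_k=M_k^u+\Omega_{k+1}B_k. \tag{1}$$
Thus $G_{n,k}$ is the gradient in $u_k$ of player $n$'s noise-free cost $J_n^0(u)$.

Let $S_k^a$ consist of the rows of $S_k$ that are active at $\bar u_k$. The feasible directions of player $n$ form the cone $\mathcal T_{n,k}=\{h:S_k^aE_nh\le0\}$.

**Definition 1 (Regular OLNE).** *The nominal trajectory is* critical *if*
$$G_{n,k}E_nh\ge0\qquad\text{for all } n,\ k\text{ and } h\in\mathcal T_{n,k}. \tag{2}$$
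*It is a* regular OLNE *if, in addition, every $B_{n,k}$ has full column rank and there is $\alpha>0$ such that*
$$J_n^0(\bar u+E_nv)\ge J_n^0(\bar u)+\sum_kG_{n,k}E_nv_k+\alpha\|v\|^2 \tag{3}$$
*for all $n$ and all $v=(v_0,\dots,v_T)$ with $E_nv_k\in\mathcal U_k-\mathcal U_k$.*

Every local OLNE is critical, as is every solution of the game's variational inequality. Condition (3) holds when each player's cost is strongly convex in her own actions. It also holds when those Hessians are positive definite at $\bar u$ and each $\mathcal U_k$ is intersected with a small box. This covers local equilibria.

### 2.3 Policies, Regret and Tracking Error

**Definition 2 (Policy and regret).** *A* policy *$\phi$ consists of Borel maps $u_k=\phi_k(x_0,\dots,x_k)\in\mathcal U_k$. It is* memoryless *if $\phi_k$ depends only on $x_k$. It is* face-preserving *if $S_k^a(\phi_k-\bar u_k)=0$ at every history.*

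*A* deviation *of player $n$ is any policy that differs from $\phi$ only in her components. The* regret *$\mathrm{Reg}(\phi)$ is the supremum, over players and deviations, of the decrease in the deviator's expected cost. The regret after a history is defined in the same way for the remaining stages.*

The policy of [1] is also designed to keep the active constraints active. If none is active, every policy is face-preserving. Deviations need not be face-preserving or memoryless.

Write $\tilde x_k=(x_k-\bar x_k)/\sigma$ and $\tilde u_k=(u_k-\bar u_k)/\sigma$. For design weights $Q_k\succeq0$ and $R_k\succ0$, the scaled tracking error is
$$\mathrm{Err}(\phi)=\mathbb E\sum_{k=0}^{T+1}\big(\tilde x_k^\top Q_k\tilde x_k+\tilde u_k^\top R_k\tilde u_k\big).$$

**Definition 3 (Equilibrium family).** *A* family *assigns a policy to each term of a sequence $\sigma\to0$. It is a* tracking family *if $\mathrm{Err}$ is bounded and the* responses
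$$X_{j,k}=\lim\mathbb E[\tilde x_jw_k^\top],\qquad U_{j,k}=\lim\mathbb E[\tilde u_jw_k^\top]\qquad(j>k)$$
*exist. It is an* equilibrium family *if also $\mathrm{Reg}=o(\sigma)$.*

A bounded error bounds $\tilde u$ in $L^2$, and then $\tilde x$ as well, because the dynamics are Lipschitz. Every family with bounded error therefore has a tracking subsequence. The condition $\mathrm{Reg}=o(\sigma)$ is much weaker than the quadratic regret sought in [1].

## 3 The Incentive Constraint

A small deviation shifts the distribution of the next state, just as a shift of the noise would. The response of a policy to noise therefore determines what deviating is worth.

**Theorem 1.** *For any feasible nominal trajectory, the responses of a tracking family satisfy*
$$X_{k+1,k}=I,\qquad X_{j+1,k}=A_jX_{j,k}+B_jU_{j,k}, \tag{4}$$
$$\liminf\mathrm{Err}\ \ge\ \sum_{k=0}^T\sum_{j>k}\operatorname{tr}\big(X_{j,k}^\top Q_jX_{j,k}+U_{j,k}^\top R_jU_{j,k}\big). \tag{5}$$
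*Put $\Lambda_k=\sum_{j>k}(M_j^xX_{j,k}+M_j^uU_{j,k})$. For an equilibrium family and every $k$,*
$$(M^u_{n,k}+\Lambda_{n,k}B_k)E_nh\ge0\qquad\text{for all } n \text{ and } h\in\mathcal T_{n,k}. \tag{6}$$

The proof is in Appendix A.2. By (1) and (4), the sum defining $\Lambda_k$ telescopes to
$$\Lambda_k=\Omega_{k+1}+\sum_{j>k}G_jU_{j,k}. \tag{7}$$
At an interior OLNE, (6) thus reads $\sum_{j>k}G_{n,j}U_{j,k}B_{n,k}=0$. The total response to a disturbance that player $n$ could have caused must be worth nothing to her.

## 4 The Optimal Tracking Policy

### 4.1 Optimal Response to One Disturbance

The bound (5) and the constraints separate over the time $k$ of the disturbance.

**Problem 2 (Incentive-constrained response to $w_k$).** *Minimize the inner sum of (5) subject to (4), (6) and $S_j^aU_{j,k}=0$ for $j>k$.*

One backward pass serves all these problems. Let the columns of $Z_j$ be a basis of $\ker S_j^a$. Start from $P_{T+1}=Q_{T+1}$, $\Theta_{T+1}=M^x_{T+1}$ and $\Xi_{T+1}=0$, and set
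$$\begin{aligned}
F_j&=R_j+B_j^\top P_{j+1}B_j, & H_j&=Z_j(Z_j^\top F_jZ_j)^{-1}Z_j^\top,\\
K_j&=-H_jB_j^\top P_{j+1}A_j, & P_j&=Q_j+A_j^\top P_{j+1}(A_j+B_jK_j),
\end{aligned}\tag{8}$$
$$\Gamma_j=M_j^u+\Theta_{j+1}B_j,\qquad \Theta_j=M_j^x+\Theta_{j+1}A_j+\Gamma_jK_j,\qquad \Xi_j=\Xi_{j+1}+\Gamma_jH_j\Gamma_j^\top. \tag{9}$$
Take $H_j=0$ if the kernel is trivial. Recursion (8) is the LQR on the active face.

**Lemma 1.** *At a critical trajectory, Problem 2 has value $\operatorname{tr}P_{k+1}+\pi_k$, where*
$$\pi_k=\min_Y\big\{\operatorname{tr}(Y^\top\Xi_{k+1}Y)\ :\ \Lambda_k=\Theta_{k+1}+\Xi_{k+1}Y\text{ satisfies (6)}\big\}. \tag{10}$$
*The minimum is attained. If $Y_k$ attains it, the optimal response is $U_{j,k}=K_jX_{j,k}+H_j\Gamma_j^\top Y_k$.*

**Proof.** By (2) and (7), $U=0$ is feasible. The feasible set is closed and the objective is coercive in $U$, so a minimizer exists.

Put $D_j=U_{j,k}-K_jX_{j,k}$. The columns of $D_j$ range over $\ker S_j^a$. Completing squares with $Z_j^\top F_jH_j=Z_j^\top$ turns the objective into
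$$\operatorname{tr}P_{k+1}+\sum_{j>k}\operatorname{tr}(D_j^\top F_jD_j). \tag{11}$$
Telescoping with (9) gives $\Lambda_k=\Theta_{k+1}+\sum_{j>k}\Gamma_jD_j$.

In the inner product defined by the sum in (11), the adjoint of $D\mapsto\sum_j\Gamma_jD_j$ is $Y\mapsto(H_j\Gamma_j^\top Y)_j$. The least-norm $D$ with a given $\Lambda_k$ lies in the range of this adjoint. Substituting it and using $H_jF_jH_j=H_j$ gives (10). ∎

By Farkas' lemma, (10) is a convex quadratic program. Its size does not depend on $T$.

### 4.2 The Policy and Its Optimality

Let $\Pi_\rho$ be the Euclidean projection onto the ball of radius $\rho$ about the origin.

**Algorithm 1 (Incentive-compatible tracking).**

1. Run (8)–(9), and solve (10) for each $Y_k$.
2. Set $z_0=0$ and $y_0=0\in\mathbb R^N$.
3. For $k=0,\dots,T$:
   - Compute $d_k=K_kz_k+H_k\Gamma_k^\top y_k$ and prescribe $\phi_k=\bar u_k+\sigma d_k$.
   - Observe $x_{k+1}$ and form $\hat w_k=\Pi_\rho\big((x_{k+1}-f_k(x_k,\phi_k))/\sigma\big)$.
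   - Update $z_{k+1}=A_kz_k+B_kd_k+\hat w_k$ and $y_{k+1}=y_k+Y_k\hat w_k$.

The residual $\hat w_k$ uses the prescribed action, so each player can run the algorithm from the states alone. The integrators $y_k$ gradually take back from each player any benefit that the regulator would give her for a deviation. Define
$$V^{\rm LQR}=\sum_{k=0}^T\operatorname{tr}P_{k+1},\qquad V^\star=V^{\rm LQR}+\sum_{k=0}^T\pi_k.$$

**Theorem 2.** *Let the nominal trajectory be a regular OLNE.*

1. *Every family of face-preserving policies with $\mathrm{Reg}=o(\sigma)$ has $\liminf\mathrm{Err}\ge V^\star$.*
2. *There are $c,C>0$ such that, for $\rho\ge1$ and $\sigma\rho\le c$, Algorithm 1 is a face-preserving policy. Its regret after any history $(x_0,\dots,x_t)$ is at most*
$$C\big(\sigma^2\rho^2+\|x_t-\bar x_t\|^2\big). \tag{12}$$
*Its error tends to $V^\star$ as $\rho\to\infty$ and $\sigma\rho\to0$.*
3. *With all $Y_k$ replaced by zero, the algorithm has $\mathrm{Reg}\le C\sigma\rho$ and its error tends to $V^{\rm LQR}$ in the same limit. No face-preserving family has a smaller limiting error.*

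The proof is in Appendix A.3. Since $\rho$ may grow arbitrarily slowly, the optimal error is $V^\star$ for every regret budget $r(\sigma)$ with $\sigma^2\ll r\ll\sigma$. It is $V^{\rm LQR}$ for every budget $r\gg\sigma$.

### 4.3 Remarks on the Price of Incentives

The price $V^\star-V^{\rm LQR}$ vanishes exactly when the LQR response already satisfies (6). Over a long horizon it can be small, because each disturbance can be paid for slowly.

**Corollary 1.** *Suppose that the nominal trajectory is critical for every $T$ and has no active constraints. Suppose that the stage matrices $A,B,Q,R,M^x,M^u$ do not depend on $k$ or $T$, and that the terminal matrices do not depend on $T$. If $(A,B)$ is stabilizable, $Q\succ0$, and*
$$\begin{bmatrix}A-I&B\\ M^x&M^u\end{bmatrix}\ \text{has full row rank}, \tag{13}$$
*then $V^\star-V^{\rm LQR}=\kappa\log T+O(1)$ for a constant $\kappa\ge0$. It is positive unless the stationary LQR response satisfies (6).*

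Appendix A.4 contains the proof and a formula for $\kappa$. Condition (13) says that no nontrivial linear combination of the stage costs is stationary along the steady states. It fails at a Pareto-efficient steady state, a case taken up in Section 6.

The gains of the game's Bellman recursion need not satisfy (6). Take $T=1$, $x_0=5$ and $x_{k+1}=x_k+u_{1,k}+u_{2,k}$, with stage costs $u_{n,k}^2/2$ and terminal costs $x_2^2/2$. All OLNE actions equal $-1$, and the last-stage gain is $-1/3$ for each player. Under that feedback, adding $v$ to her first action gives a player the cost $(v-1)^2/2+(3+v)^2/9$. Its slope at $v=0$ is $-1/3$. The regret is therefore positive even without a disturbance, so the $O(\epsilon^2)$ bound stated in [1, Theorem 1] does not hold in general. Theorem 2 obtains a bound of that type from a different policy.

## 5 Memoryless Policies

Call player $n$ *fully actuated at stage $k$* if $S_k^aE_n=0$ and $B_{n,k}$ is onto. Such a player can overwrite anything the state records about the past. Without memory, the response must then be worth nothing to her at each stage separately.

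**Theorem 3.** *Let the nominal trajectory be critical.*

1. *If player $n$ is fully actuated at stages $k-1$ and $k$, every memoryless equilibrium family has $G_{n,k}U_{k,j}=0$ for all $j<k$.*
2. *Suppose that the trajectory is a regular OLNE and that all players are fully actuated at all stages. Let $P_j^0,K_j^0$ solve (8) with $Z_j$ a basis of $\ker G_j$. Every memoryless family with $\mathrm{Reg}=o(\sigma)$ has*
$$\liminf\mathrm{Err}\ge V^0:=\sum_{k=0}^T\operatorname{tr}P^0_{k+1}.$$
*For $\rho\ge1$ and small $\sigma\rho$, the policy $\phi_k=\bar u_k+\sigma K_k^0\Pi_\rho(\tilde x_k)$ obeys the regret bound (12). Its error tends to $V^0$ as $\rho\to\infty$ and $\sigma\rho\to0$.*

The proof is in Appendix A.5. If every $G_k$ is injective, then $K^0=0$, and no memoryless policy improves on using no feedback.

## 6 Steady States of Common-Property Games

Let $N\ge2$, and let the state and each player's action be scalar. Let $f$ and the stage costs be time-invariant, with $c_n$ depending only on $(x,u_n)$. Take a constant nominal trajectory with no active constraints. It need not be an OLNE.

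Write $a=\partial_xf$ and $b_n=\partial_{u_n}f$, and assume that $b_n\ne0$ and $\partial_{u_n}c_n\ne0$. Define
$$\lambda_n=-\frac{\partial_{u_n}c_n}{b_n},\qquad \gamma=\frac1{N-1}\Big(\sum_n\frac{\partial_xc_n}{\lambda_n}-(1-a)\Big).$$

The number $\gamma$ measures inefficiency. If the steady state is Pareto efficient among steady states, some nontrivial combination $\sum_n\omega_nc_n+\theta(f-x)$ is stationary there. This forces $\omega_n=\theta/\lambda_n$ and then $\gamma=0$. At an OLNE with $T\ge1$, (1) and (2) give $\gamma=1-a$.

**Theorem 4.** *In this setting, every equilibrium family satisfies*
$$\liminf\ \operatorname{Var}\Big(\tilde x_{T+1}+\gamma\sum_{j=1}^T\tilde x_j\Big)\ge T+1. \tag{14}$$

**Proof.** Condition (6) says that $\Lambda_{n,k}=\lambda_n$ for all $k$. For $k=T$, it says that the terminal cost has slope $\lambda_n$.

Fix $k$ and put $\mathsf X=\sum_{j=k+1}^TX_{j,k}$. Let $\mathsf U_n$ be the $n$th entry of $\sum_{j=k+1}^TU_{j,k}$. Dividing $\Lambda_{n,k}=\lambda_n$ by $\lambda_n$ gives
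$$1=\frac{\partial_xc_n}{\lambda_n}\mathsf X-b_n\mathsf U_n+X_{T+1,k}.$$
Summing (4) over $j$ gives $\sum_nb_n\mathsf U_n=(1-a)\mathsf X+X_{T+1,k}-1$. Summing the displayed equation over $n$ therefore yields $X_{T+1,k}+\gamma\mathsf X=1$.

The variable in (14) thus has limiting covariance one with each of $w_0,\dots,w_T$. Bessel's inequality finishes the proof. ∎

At an efficient steady state, (14) gives $\operatorname{Var}(x_{T+1})\ge(T+1-o(1))\sigma^2$, however stable the uncontrolled stock may be. Section 7.2 gives cases of equality for every $\gamma\in[0,1]$.

## 7 Examples

### 7.1 The Noisy Fishery

In the two-player fishery of [1], the stock changes by $(g(x)-\sum_nq_nu_nx)\,dt$ plus Gaussian noise, where $g$ is logistic growth. Player $n$ earns $(p_nq_nx-e_n)u_n\,dt$, and the efforts lie in a box.

Consider a critical trajectory and a window $k_0\le k\le k_1$. Suppose that on this window both efforts are interior, $\bar x_k\ne0$, and the margins $p_nq_n\bar x_k-e_n$ are nonzero. For the parameters of [1], the constant solution of the first-order conditions is $\bar x=400/3$, $\bar u\approx(0.347,0.187)$, which has these properties.

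Both players are fully actuated on the window. The matrix $G_k$ has zero diagonal, and its $(n,m)$ entry for $m\ne n$ is $(q_m/q_n)(p_nq_n\bar x_k-e_n)\,dt\ne0$. It is therefore invertible. Theorem 3 gives $U_{k,j}=0$ for $k_0<k\le k_1$ in every memoryless equilibrium family. By (4) and Bessel's inequality,
$$\liminf\operatorname{Var}(\tilde x_k)\ge\sum_{j=k_0}^{k-1}(A_{k-1}\cdots A_{j+1})^2,\qquad k_0<k\le k_1+1.$$
The right side is exactly what the noise in the window contributes without feedback. A memoryless controller with bounded scaled error that beats it by a fixed margin must have regret at least of order $\sigma$.

### 7.2 A Linear-Quadratic Resource Game

Let $x_{k+1}=0.9x_k+3-u_{1,k}-u_{2,k}+\sigma w_k$, with $x_0=10$ and $u_{n,k}\in[0,2]$. The stage costs are $(u_n-2)^2/2-\beta x$ and the terminal costs are $-x$. The nominal trajectory is $\bar x=10$, $\bar u_n=1$, so $\gamma=2\beta-0.1$.

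For $\beta=0.1$ this is a regular OLNE. Choose $Q=0.73$, $R=I$ and $Q_{T+1}=1$. Then $P_k=1$, the matrices $G_k$ are invertible, and $\pi_T=0$. Equations (9) and (10) give
$$\pi_{T-s}=\frac{54\,(1-0.3^s)^2}{\sum_{i=0}^{s-1}(1+6\cdot0.3^i)^2},\qquad s\ge1.$$
The table evaluates the three optimal errors, rounded to integers.

| Policies | Optimal error | $T=100$ | $T=1000$ |
|---|---|---|---|
| Memoryless, regret $o(\sigma)$ | $V^0=\frac{73}{19}T+O(1)$ | 373 | 3831 |
| With memory, regret $o(\sigma)$ | $V^\star=T+54\log T+O(1)$ | 155 | 1158 |
| Incentives ignored | $V^{\rm LQR}=T+1$ | 101 | 1001 |

The same model shows that Theorem 4 is sharp. For $\beta\in[0.05,0.55]$, let each player use $u_n=1+(\beta-0.1)(x-10)$, clipped to $[0,2]$. Put $e=x-10$. While her opponent's action is unclipped, a player choosing $u_{n,k}=1+v_k$ faces
$$e_{k+1}=(1-\beta)e_k-v_k+\sigma w_k.$$
Since $|v_k|\le1$, we get $|(\beta-0.1)e_k|\le1-(1-\beta)^k+O(\sigma\|w\|)$. Clipping thus has exponentially small probability under every deviation.

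Without clipping, her cost is a constant plus $\sum_k(v_k^2/2-\sigma w_k)$. The prescribed $v_k$ are of order $\sigma$, so the regret is $O(\sigma^2)$. The closed loop is $\tilde x_{k+1}=(1-\gamma)\tilde x_k+w_k$, which gives equality in (14).

## 8 Conclusion and Extensions

With small Gaussian noise, the incentive to deviate places linear constraints on the response of a policy to disturbances. Around a regular OLNE, these constraints determine the best face-preserving tracking policy, and an LQR with $N$ integrators realizes it.

We have not treated state constraints or non-Gaussian noise, and the constants in (12) may depend on $T$. We have also not found the optimal error in three cases: policies that leave the active face, memoryless policies without full actuation, and a regret budget exactly proportional to $\sigma$.

## Appendix A. Auxiliary Proofs

Constants $C$ may change from line to line. They do not depend on $\sigma$ or $\rho$. We write $\mathcal F_k$ for the sigma-field generated by $x_0,\dots,x_k$.

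Let $\Phi_{n,t}(x_t,u,\omega)$ be player $n$'s cost from stage $t$ on, with disturbances $\omega_k$ in place of $\sigma w_k$. It has bounded first and second derivatives. At $(\bar x_t,\bar u,0)$, its gradients in $x_t$, $u_k$ and $\omega_k$ are $\Omega_{n,t}$, $G_{n,k}$ and $\Omega_{n,k+1}$.

### A.1 Deviations Hidden in the Noise

For a tracking family, $\nu=\|\tilde u\|+\|w\|$ is bounded in $L^2$, and $\|\tilde x\|\le C\nu$. Taylor's theorem gives
$$\tilde x_{j+1}=A_j\tilde x_j+B_j\tilde u_j+w_j+r_j, \tag{15}$$
$$\frac1\sigma\sum_{j>k}(c_{n,j}-\bar c_{n,j})=\Omega_{n,k+1}\tilde x_{k+1}+\sum_{j=k+1}^T\Omega_{n,j+1}w_j+\chi_k+r, \tag{16}$$
where $\bar c_{n,j}$ is the nominal cost and $\chi_k=\sum_{j>k}G_{n,j}\tilde u_j$. Each remainder is at most
$$C\min(\nu,\sigma\nu^2)\le C\sigma^{1/3}\nu^{4/3}.$$
The remainders therefore tend to zero in $L^{3/2}$.

**Lemma 2.** *Fix an equilibrium family, a player $n$ and a stage $k$. For each $\sigma$, let $h\in\mathcal T_{n,k}$ be a Borel function of $(x_0,\dots,x_k)$, bounded uniformly in $\sigma$. Put $L(m)=\exp(m^\top w_k-\|m\|^2/2)$. Then*
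$$\liminf\ \mathbb E\big[G_{n,k}E_nh+(L(B_{n,k}h)-1)\chi_k\big]\ge0.$$

**Proof.** Let $h'=h$ when $\phi_k+\sigma E_nh\in\mathcal U_k$, and let $h'=0$ otherwise. Only constraints inactive at $\bar u_k$ can be violated, and $\phi_k\to\bar u_k$ in probability. Hence $\mathbb P(h'\ne h)\to0$.

Let player $n$ add $\sigma h'$ at stage $k$ and follow $\phi$ at all other stages. Put
$$m=\big(f_k(x_k,\phi_k+\sigma E_nh')-f_k(x_k,\phi_k)\big)/\sigma .$$
Only the transition at stage $k$ changes. The new law of the state path thus has density $L(m)$ with respect to the old one. The costs after stage $k$ are the same functions of the state path as before.

Given $\mathcal F_k$, the variable $L(m)-1$ has mean zero, covariance $m$ with $w_k$, and covariance zero with later noise. Also $\tilde x_{k+1}-w_k$ is $\mathcal F_k$-measurable. By (16), the change in her expected cost, divided by $\sigma$, is
$$\mathbb E\Big[\frac{c_{n,k}(x_k,\phi_k+\sigma E_nh')-c_{n,k}(x_k,\phi_k)}\sigma+\Omega_{n,k+1}m+(L(m)-1)(\chi_k+r)\Big].$$
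This is at least $-\mathrm{Reg}/\sigma$, which tends to zero.

The difference quotient minus $M^u_{n,k}E_nh$ is bounded and tends to zero in probability. The same holds for $m-B_{n,k}h$. Both $L(m)$ and $L(B_{n,k}h)$ are bounded in every $L^p$ with $p<\infty$, so their difference tends to zero in $L^2$. Finally, $\chi_k$ is bounded in $L^2$ and $r\to0$ in $L^{3/2}$. Hölder's inequality and (1) give the claim. ∎

### A.2 Proof of Theorem 1

Multiply (15) by $w_k^\top$ and take expectations. The remainder vanishes in the limit, and $\tilde x_k,\tilde u_k$ are independent of $w_k$. This gives (4).

The coordinates of $w_0,\dots,w_T$ are orthonormal in $L^2$. Bessel's inequality, applied to the coordinates of $Q_j^{1/2}\tilde x_j$ and $R_j^{1/2}\tilde u_j$, gives (5).

For (6), fix $h\in\mathcal T_{n,k}$ and apply Lemma 2 to $\tau h$ with $0<\tau\le1$. For $b=B_{n,k}h$ we have $\|L(\tau b)-1-\tau b^\top w_k\|_{L^2}\le C\tau^2$. Hence
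$$G_{n,k}E_nh+\sum_{j>k}G_{n,j}U_{j,k}B_{n,k}h\ge-C\tau .$$
Let $\tau\to0$ and use (1) and (7). ∎

### A.3 Proof of Theorem 2

*Lower bounds.* We may assume that $\liminf\mathrm{Err}$ is finite, and pass to a tracking subsequence that attains it. Face preservation gives $S_j^aU_{j,k}=0$. If $\mathrm{Reg}=o(\sigma)$, the responses are feasible for Problem 2, so (5) and Lemma 1 prove part 1. With no assumption on the regret, (4), (5) and (11) give the lower bound in part 3.

*Feasibility and error.* Let $U_{j,k}$ now be the optimal responses of Lemma 1. By linearity, Algorithm 1 prescribes
$$\phi_j-\bar u_j=\sigma\sum_{k<j}U_{j,k}\hat w_k. \tag{17}$$
This vector lies in $\ker S_j^a$ and has norm at most $C\sigma\rho$. The policy is therefore feasible and face-preserving for small $\sigma\rho$.

If nobody deviates, then $\hat w_k=\Pi_\rho(w_k)$ and $\|\tilde x\|+\|\tilde u\|\le C\|w\|$. As $\rho\to\infty$ and $\sigma\rho\to0$, we have $\tilde u_j\to\sum_{k<j}U_{j,k}w_k$ and $\tilde x_j\to\sum_{k<j}X_{j,k}w_k$ pointwise. Dominated convergence gives $\mathrm{Err}\to V^\star$. With $Y_k=0$ it gives $\mathrm{Err}\to V^{\rm LQR}$.

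*Expansion of a deviator's cost.* Fix a history up to time $t$. Expectations below are conditional on it. Under a deviation of player $n$, the action is $\phi_k+E_nv_k$, with $\phi_k$ evaluated along the realized states. Both this action and $\phi_k$ are feasible, and $\phi$ is face-preserving. Hence $v_k\in\mathcal T_{n,k}$ and $E_nv_k\in\mathcal U_k-\mathcal U_k$.

Let $\zeta$ collect $x_t-\bar x_t$ and the vectors $\phi_k-\bar u_k$ and $\sigma w_k$ for $k\ge t$. Put $s=\|v\|+\|\zeta\|$. Then
$$\mathbb E\|\zeta\|^2\le C(\sigma^2\rho^2+\|x_t-\bar x_t\|^2).$$
Expand $\Phi_{n,t}$ in $\zeta$ at fixed $v$, and apply (3) with $v_k=0$ for $k<t$. With $\bar\Phi$ the nominal cost from stage $t$, this gives
$$\begin{aligned}\Phi_{n,t}\ge{}&\bar\Phi+\Omega_{n,t}(x_t-\bar x_t)+\alpha\|v\|^2-Cs\|\zeta\|\\&+\sum_{k\ge t}\big[G_{n,k}E_nv_k+G_{n,k}(\phi_k-\bar u_k)+\sigma\Omega_{n,k+1}w_k\big].\end{aligned}\tag{18}$$
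For $v=0$, the reverse inequality holds with error term $+C\|\zeta\|^2$.

Put $\ell_k=\sum_{j>k}G_{n,j}U_{j,k}$. By (17), the sum $\sum_{k\ge t}G_{n,k}(\phi_k-\bar u_k)$ equals $\sigma\sum_{k\ge t}\ell_k\hat w_k$ plus a term fixed by the history.

*Effect on the residuals.* We have $\hat w_k=\Pi_\rho(w_k+m_k)$, where
$$\sigma m_k=f_k(x_k,\phi_k+E_nv_k)-f_k(x_k,\phi_k).$$
For fixed $m$, rotational symmetry makes $\mathbb E\,\Pi_\rho(w_k+m)$ a multiple of $m$. Moreover, $\mathbb E\,\Pi_\rho(w_k)=0$, and a projection satisfies
$$0\le m^\top\big(\Pi_\rho(w_k+m)-\Pi_\rho(w_k)\big)\le\|m\|^2.$$
It follows that $\mathbb E[\hat w_k\mid\mathcal F_k]=\theta_km_k$, with $0\le\theta_k\le1$ and $\theta_k\|m_k\|\le\rho$.

We claim that, on every path,
$$G_{n,k}E_nv_k+\sigma\theta_k\ell_km_k\ge-C\sigma\rho\,s. \tag{19}$$
The dynamics are Lipschitz, so $\|x_k-\bar x_k\|\le Cs$. Consequently
$$\|\sigma m_k-B_{n,k}v_k\|\le Cs\|v_k\|.$$
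Since $B_{n,k}$ has full column rank, there is a constant $s_0>0$ such that $s\le s_0$ implies $\|v_k\|\le C\sigma\|m_k\|$.

Suppose first that $s\le s_0$. Then $\theta_k\|v_k\|\le C\sigma\rho$, so the left side of (19) is within $C\sigma\rho s$ of
$$(1-\theta_k)\,G_{n,k}E_nv_k+\theta_k\,(G_{n,k}E_n+\ell_kB_{n,k})v_k .$$
The first term is nonnegative by (2). The second is nonnegative by (6) and (7).

If $s>s_0$, then (2) shows that the left side of (19) is at least $-C\sigma\rho\ge-(C/s_0)\sigma\rho s$. This proves the claim.

*Regret.* Take expectations in (18) and use (19). For a number $b$ that depends on the history but not on the deviation,
$$\mathbb E\,\Phi_{n,t}\ge b+\mathbb E\big[\alpha\|v\|^2-C(\|v\|+\|\zeta\|)(\|\zeta\|+\sigma\rho)\big]\ge b-C\,\mathbb E(\|\zeta\|+\sigma\rho)^2 .$$
Without a deviation, $m_k=0$ and $\mathbb E\,\Phi_{n,t}\le b+C\,\mathbb E\|\zeta\|^2$. Subtracting proves (12).

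With $Y_k=0$, use (18) at $t=0$, together with (2) and $|G_{n,k}(\phi_k-\bar u_k)|\le C\sigma\rho$. The same subtraction gives $\mathrm{Reg}\le C\sigma\rho$. ∎

### A.4 Proof of Corollary 1

We use a standard fact [17, Chapter 4, in dual form]. If $(A,B)$ is stabilizable and $Q,R\succ0$, the Riccati iteration converges from any positive semidefinite start, and the limiting closed loop $A_c=A+BK$ is Schur stable. The convergence is geometric, because the derivative of the Riccati map at its limit is $\Delta\mapsto A_c^\top\Delta A_c$.

Since $\Theta_j=M^x+M^uK_j+\Theta_{j+1}(A+BK_j)$, the matrices $\Theta_j,\Gamma_j,H_j$ also converge geometrically in $T-j$. Call their limits $\Theta,\Gamma,H$. Here $H\succ0$, because no constraint is active. Then
$$\Xi_{k+1}=(T-k)\,\Xi+O(1),\qquad \Xi=\Gamma H\Gamma^\top.$$

Suppose that $\omega^\top\Gamma=0$. The limit of (9) shows that $(\omega^\top\Theta,\omega^\top)$ annihilates the matrix in (13), so $\omega=0$. Hence $\Xi\succ0$.

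Condition (6) now defines a nonempty affine set $\mathcal L$ that does not depend on $k$. For $\Xi'\succ0$, put
$$\pi(\Theta',\Xi')=\min_{\Lambda\in\mathcal L}\operatorname{tr}\big((\Lambda-\Theta')^\top\Xi'^{-1}(\Lambda-\Theta')\big).$$
This function is smooth, and it is homogeneous of degree $-1$ in $\Xi'$. For large $T-k$, (10) gives
$$\pi_k=\pi(\Theta_{k+1},\Xi_{k+1})=\frac{\kappa}{T-k}+O\big((T-k)^{-2}\big),\qquad\kappa=\pi(\Theta,\Xi).$$
Every $\pi_k$ is finite and depends only on $T-k$. Summing over $k$ proves the expansion. Finally, $\kappa=0$ exactly when $\Theta\in\mathcal L$, which is (6) for the stationary LQR response. ∎

### A.5 Proof of Theorem 3

*Part 1.* We show that full actuation of player $n$ at stage $k$ implies
$$\sum_{i>k}G_{n,i}U_{i,j}=0\qquad\text{for all } j\le k. \tag{20}$$
Subtracting (20) from the same identity at stage $k-1$ then proves part 1.

The cone $\mathcal T_{n,k}$ is the whole space, so (2) gives $G_{n,k}E_n=0$. For $j=k$, identity (20) follows from (6) and (7), because $B_{n,k}$ is onto.

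Now let $j<k$. The vector $\eta=\tilde x_{k+1}-w_k$ is $\mathcal F_k$-measurable and bounded in $L^2$. Since the policy is memoryless, $\mathbb E[\chi_k\mid\mathcal F_{k+1}]$ is a bounded Borel function of $\tilde x_{k+1}$ for each $\sigma$. Let $W$ be the convolution of this function with the standard Gaussian density. Then $W$ is continuous, and for every bounded $\mathcal F_k$-measurable $m$,
$$\mathbb E[L(m)\chi_k\mid\mathcal F_k]=W(\eta+m).$$

Choose $a$ so large that the event $\mathcal A=\{\|\eta\|\le a\}$ has probability at least $1/2$ for all $\sigma$. Let $\eta^*$ minimize $W$ on the ball of radius $a$, and put $\Delta=W(\eta)-W(\eta^*)$. Apply Lemma 2 to
$$h=B_{n,k}^+(\eta^*-\eta)\mathbf 1_{\mathcal A},$$
where $B_{n,k}^+$ is a right inverse. This $h$ is bounded uniformly in $\sigma$. Since $\Delta\ge0$ on $\mathcal A$, the lemma gives $\Delta\mathbf 1_{\mathcal A}\to0$ in $L^1$.

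By Jensen's inequality, $W(\eta)$ is bounded in $L^2$. The identity
$$W(\eta^*)\,\mathbb P(\mathcal A)=\mathbb E[W(\eta)\mathbf 1_{\mathcal A}]-\mathbb E[\Delta\mathbf 1_{\mathcal A}]$$
then shows that $\limsup\|\Delta\|_{L^2}\le C$, with $C$ independent of $a$. By interpolation, $\Delta\mathbf 1_{\mathcal A}\to0$ in $L^{3/2}$.

The noise $w_j$ is $\mathcal F_k$-measurable and centered, so $\mathbb E[\chi_kw_j]=\mathbb E[\Delta w_j]$. The contribution of $\mathcal A$ to this expectation tends to zero. The contribution of its complement is, in the limit, at most
$$\limsup\ \|\Delta\|_{L^2}\,\|w_j\|_{L^4}\,\mathbb P(\mathcal A^c)^{1/4}\le Ca^{-1/2}.$$
Letting $a\to\infty$ proves (20).

*Part 2.* Pass to a tracking subsequence as in Appendix A.3. By part 1, the columns of $U_{k,j}$ lie in $\ker G_k$. Complete squares as in (11), with $\ker G_k$ in place of $\ker S_k^a$. Together with (5), this gives $\liminf\mathrm{Err}\ge V^0$.

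Full actuation of all players means that no nontrivial constraint is active, so the stated policy is feasible for small $\sigma\rho$. Its error tends to $V^0$ by dominated convergence.

This policy has $G_k(\phi_k-\bar u_k)=0$ at every history. By (2) and (18), every deviation therefore has expected cost at least
$$\bar\Phi+\Omega_{n,t}(x_t-\bar x_t)-C\,\mathbb E\|\zeta\|^2 .$$
Following the policy costs at most $\bar\Phi+\Omega_{n,t}(x_t-\bar x_t)+C\,\mathbb E\|\zeta\|^2$. Subtracting gives (12). ∎
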